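# Uniform Approximation by the Fisher Eigenspaces of Simple ReLU Networks: Exact Errors and the Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-layer ReLU networks with $d$ inputs and $m$ random hidden units. Ho, Takeishi and Takeuchi showed that the leading approximate eigenvectors of the Fisher information matrix represent functions that converge pointwise, as $m\to\infty$, to spherical harmonics of degree at most 2. We prove a finite-width version that is uniform in the input, covers the eigenspace of every degree $k$, and holds for the exact eigenvectors. For $k\ge2$ and large $d$, we determine the error with its leading constant. The eigenspace reproduces all harmonics of degree $k$ with vanishing relative uniform error if and only if $m\gg d^{2k-1}$, although $m\gg d^k$ suffices in mean square. When $m\ll d^{2k-1}$, no linear choice of output weights does asymptotically better in the worst case than the zero function.

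## 1 Introduction

This paper concerns the functions represented by a bias-free ReLU network whose hidden layer is random and fixed. Let $W\in\mathbb R^{d\times m}$ have independent $N(0,1/m)$ entries, let $\sigma(t)=\max(t,0)$, and put
$$X(x)=\sigma(W^\top x),\qquad f_v(x)=X(x)^\top v,\qquad v\in\mathbb R^m .$$
For regression with standard Gaussian inputs and noise, the Fisher information matrix (FIM) of $v$ is $J=\mathbb E_x[X(x)X(x)^\top]$.

Takeishi, Iida and Takeuchi [1] found three groups of approximate eigenvectors of $J$, which carry about 97.7% of its trace. Ho, Takeishi and Takeuchi [2] identified the corresponding functions. For fixed $d$ and $x$, they proved that $f_v(x)$ converges in probability to a multiple of $\|x\|\psi(x/\|x\|)$, where $\psi$ is a spherical harmonic of degree 0, 1 or 2. Their theorems do not cover the true eigenvectors, and they do not say at what width the eigenspace may be replaced by the space of harmonics at all inputs.

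Our results are as follows. Here $k$ is any fixed degree that occurs in the spectrum, and $k\ge2$ in the last three items.

- Both approximate and exact eigenvectors represent harmonics up to an error of order $\sqrt{(d^k+d)/m}$, uniformly over unit inputs and unit vectors of the eigenspace (Theorem 3.1).
- For any family of harmonics, the largest error is given to first order by its Gaussian width, and it is the same at every input (Theorem 3.2).
- The worst relative uniform error has order $\sqrt{d^{2k-1}/m}$. For the exact third eigenspace ($k=2$), it is asymptotic to $\frac{8}{3\pi}\sqrt{(\pi-3)d^3/(2m)}$ (Theorem 3.3).
- At polynomial widths $m\ge d^{2k-1}$, no linear rule for the output weights improves this order. At widths $m\ll d^{2k-1}$, every such rule fails (Theorem 3.4).

The harmonic expansion of the infinite-width kernel is known in all degrees [3, 4], and Takeuchi et al. [5] related its leading terms to the FIM. General perturbation bounds for empirical eigenfunctions of bounded kernels [6] require a sample size of the order of the inverse squared spectral gap, which here would be $d^{2k}$. The scale $d^k$ for mean-square approximation by random features is due to Ghorbani, Mei, Misiakiewicz and Montanari [7, 8]. We use their division of the kernel into a low-degree part and a nearly diagonal remainder. Extreme eigenvalues of related kernel matrices at that scale are studied in [9]. We claim no novelty for the separation of the eigenvalues, which is only a step in our proofs.

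Chen, Long and Wu [10] study learning in the supremum norm over balls of kernel spaces. Our question concerns the number of hidden units, with targets normalized in the supremum norm. To our knowledge, the error formula and the critical width $d^{2k-1}$ are new. The first step of our lower bound is the classical averaging argument from the theory of projection constants (see [11]).

## 2 Preliminaries

### 2.1 Notations

Let $d\ge3$, let $S$ be the unit sphere of $\mathbb R^d$, and let $\nu$ be its uniform probability measure. We identify a function on $S$ with its positively homogeneous extension of degree one. We write $\|f\|_p$ for the norm of $L^p(\nu)$, so that $\|f\|_\infty=\sup_{x\ne0}|f(x)|/\|x\|$. Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and Schatten norms $\|\cdot\|_{(p)}$.

Write
$$\sqrt m\,W_{*i}=Z_i=\sqrt d\,r_i\theta_i,\qquad r_i\ge0,\quad\theta_i\in S .$$
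Then $\theta_i\sim\nu$ is independent of $r_i$, and $\mathbb Er_i^2=1$, $\mathbb Er_i^4=1+2/d$.

Constants $c,C$, and those implicit in $\asymp$, never depend on $d$ or $m$. The statement $\zeta=O_P(a)$ means that for every $\delta>0$ there is $C=C(k,\delta)$ such that $\mathbb P(|\zeta|>Ca)\le\delta$ for all admissible $d,m$. The statement $\zeta=o_P(a)$ means that $\zeta/a\to0$ in probability.

### 2.2 Spherical Harmonics and the ReLU Function

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. Its dimension $N_j\asymp d^j$ increases with $j$. An orthonormal basis, written as a vector $Y_j(\theta)$, identifies $\mathcal H_j$ with $\mathbb R^{N_j}$. We use the following standard facts [12, 13].

**(H1)** We have $Y_j(\theta)^\top Y_j(x)=N_jQ_j(\theta\cdot x)$ for a polynomial $Q_j$ of degree $j$, with $|Q_j|\le Q_j(1)=1$ on $[-1,1]$. Its leading coefficient is $\prod_{i=0}^{j-1}\frac{2i+d-2}{i+d-2}\ge1$. The coefficients of $u\mapsto\sqrt{N_j}\,Q_j(u/\sqrt d)$ are bounded in $d$.

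**(H2)** The mean of $\psi\in\mathcal H_j$ over $\{z\in S:z\cdot x=t\}$ is $Q_j(t)\psi(x)$. Hence a kernel $g(\theta\cdot x)$ acts on $\mathcal H_j$ as the scalar $\int g(\theta\cdot x)Q_j(\theta\cdot x)\,d\nu(\theta)$.

**(H3)** Polynomials of degree at most $j$ satisfy $\|\psi\|_p\le C_{j,p}\|\psi\|_2$ for $p<\infty$.

**(H4)** For $\psi\in\mathcal H_k$ with $k\ge1$, Bernstein's inequality on great circles gives $\|\nabla_S\psi\|_\infty\le k\|\psi\|_\infty$. Since $\|\nabla_S\psi\|_2^2=k(k+d-2)\|\psi\|_2^2$, it follows that $\|\psi\|_2\le Cd^{-1/2}\|\psi\|_\infty$. It also follows that $\|\psi\|_\infty\le2\max_{\mathcal N_0}|\psi|$, where $\mathcal N_0$ is a geodesic $1/(2k)$-net with $\log|\mathcal N_0|\le Cd$.

Put $s(t)=\sqrt d\,\sigma(t)$, so that $X_i(x)=r_is(\theta_i\cdot x)/\sqrt m$. The expansion $s=\sum_jb_jN_jQ_j$ has the coefficients (see [3])
$$b_0=\frac{\sqrt d}{2\pi}\mathrm B\Big(\frac d2,\frac12\Big),\qquad b_1=\frac1{2\sqrt d},\qquad b_{j+2}=-\frac{j-1}{j+d+1}\,b_j ,$$
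where $\mathrm B$ is the beta function. Thus $b_j\neq0$ exactly for $j\in\mathcal K=\{0,1,2,4,6,\dots\}$. Along $\mathcal K$, the numbers $b_j^2\asymp d^{-j}$ are strictly decreasing. We write $k^-$ and $k^+$ for the neighbours of $k$ in $\mathcal K$. Parseval's identity gives $\sum_jb_j^2N_j=1/2$, and we set
$$\tau_k=\sum_{j>k}b_j^2N_j\asymp1 .$$
As $d\to\infty$, we have $b_2\sim1/(\sqrt{2\pi}\,d)$ and $\tau_2\to(\pi-3)/(4\pi)$.

### 2.3 Approximate and Exact Eigenvectors of the Fisher Information Matrix

Fix $k\in\mathcal K$ and put
$$N=N_k,\qquad D=\sum_{j\in\mathcal K,\ j\le k}N_j,\qquad\varepsilon=\sqrt{(N+d)/m}.$$
For $\psi\in\mathcal H_k$, define the approximate eigenvector $V^0\psi\in\mathbb R^m$ and the function $F_\psi$ by
$$(V^0\psi)_i=\frac{\|W_{*i}\|}{\sqrt d}\,\psi(\theta_i),\qquad F_\psi(x)=b_k\|x\|\,\psi(x/\|x\|).$$
The choices $\psi(z)=1$, $\sqrt d\,z_l$ and $\sqrt{d(d+2)}\,z_\alpha z_\beta$ give the vectors $v^{(0)},v^{(l)},v^{(\alpha,\beta)}$ of [2] and their limits. The vectors $v^{(\gamma)}$ of [2] come from linear combinations of the functions $z_\gamma^2-1/d$.

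Order the eigenvalues of $J$ decreasingly. The *exact eigenspace* $\mathcal E_k$ is the span of the eigenvectors numbered $D-N+1,\dots,D$.

## 3 Main Results

We state four theorems. Their proofs are in the appendices.

**Theorem 3.1.** *Let $k\in\mathcal K$ and $\delta\in(0,1)$. There is $C=C(k,\delta)$ such that, for all $d\ge3$ and $m\ge C(N+d)$, the following hold with probability at least $1-\delta$.*

1. *The space $\mathcal E_k$ is well defined. For each $\psi\in\mathcal H_k$, there is a unique $\hat V\psi\in\mathcal E_k$ such that the degree-$k$ component of $f_{\hat V\psi}$ is $F_\psi$. The map $\hat V:\mathcal H_k\to\mathcal E_k$ is a linear bijection, and $\|\hat V-V^0\|\le C\varepsilon$.*

2. *For $V\in\{V^0,\hat V\}$ and all $\psi\in\mathcal H_k$,*
$$\|f_{V\psi}-F_\psi\|_\infty\le C\varepsilon\|\psi\|_2 .$$

3. *For every orthonormal basis $(v_a)$ of $\mathcal E_k$, there is an orthonormal basis $(\psi_a)$ of $\mathcal H_k$ with*
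$$\sup_{x\in S}\sum_{a=1}^N\big(f_{v_a}(x)-F_{\psi_a}(x)\big)^2\le C\varepsilon^2 .$$

**Remark:** The four theorems of [2] follow from part 2 with $V=V^0$, $k\le2$ and $m\to\infty$. Part 3 applies in particular to a basis of true eigenvectors. It is a relative bound, since $\sum_aF_{\psi_a}(x)^2=b_k^2N\asymp1$ on $S$.

To describe the error exactly, let $G$ be a standard Gaussian vector in $\mathcal H_k$. The Gaussian width of a set $\mathcal A\subset\mathcal H_k$ is $w(\mathcal A)=\mathbb E\sup_{\psi\in\mathcal A}|\langle G,\psi\rangle|$. Put
$$t(V^0)=\tfrac12,\qquad t(\hat V)=\tau_k .$$

**Theorem 3.2.** *Let $k\ge2$ be even, let $d\to\infty$, and suppose $m/d^k\to\infty$. Let $\mathcal A=\mathcal A_d\subset\mathcal H_k$ be a nonempty deterministic set contained in the centred $L^2$ ball of radius $\rho$. Then, for $V\in\{V^0,\hat V\}$,*
$$\sup_{x\in S}\left|\ \sup_{\psi\in\mathcal A}|f_{V\psi}(x)-F_\psi(x)|-\sqrt{\frac{t(V)}m}\,w(\mathcal A)\right|=o_P(\rho\varepsilon).$$

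The unit ball has width asymptotic to $\sqrt N$. So for $k\ge2$, the rate in part 2 of Theorem 3.1 is attained at every input.

We next compare the error with the size of the target in the same norm. For any linear map $V:\mathcal H_k\to\mathbb R^m$, define
$$\Delta(V)=\sup_{\psi\ne0}\frac{\|f_{V\psi}-F_\psi\|_\infty}{\|F_\psi\|_\infty}.$$
The zero map has $\Delta=1$. Let $\mathcal B=\{\psi\in\mathcal H_k:\|\psi\|_\infty\le1\}$.

**Theorem 3.3.** *Let $k\ge2$ be even, let $d\to\infty$, and suppose $m/d^k\to\infty$. For $V\in\{V^0,\hat V\}$,*
$$\Delta(V)=(1+o_P(1))\sqrt{\frac{t(V)}m}\,\frac{w(\mathcal B)}{|b_k|},\qquad\frac{w(\mathcal B)}{|b_k|}\asymp d^{\,k-1/2}.$$
*For $k=2$, this reads*
$$\Delta(V^0)=(1+o_P(1))\frac8{3\sqrt\pi}\sqrt{\frac{d^3}m},\qquad\Delta(\hat V)=(1+o_P(1))\frac8{3\pi}\sqrt{\frac{\pi-3}2}\sqrt{\frac{d^3}m}.$$

The last theorem shows that the exponent $2k-1$ cannot be lowered by using other output weights. Let $\Delta^*=\inf_V\Delta(V)$, where the infimum is over all linear maps $V:\mathcal H_k\to\mathbb R^m$. These maps may depend on $W$ in any way, and their norms are unrestricted.

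**Theorem 3.4.** *Let $k\ge2$ be even, $q>0$ and $\delta\in(0,1)$. There is $C=C(k,q,\delta)$ such that, for $d\ge C$ and $d^{k+1/2}\le m\le d^q$, with probability at least $1-\delta$,*
$$\Delta^*\ge\Big(1+C\sqrt{m/d^{2k-1}}\Big)^{-1}.$$
*Consequently, for any sequence of widths, the following limits hold in probability as $d\to\infty$:*
$$\Delta^*\to1\quad\text{if }m/d^{2k-1}\to0,\qquad\Delta^*\le\Delta(\hat V)\to0\quad\text{if }m/d^{2k-1}\to\infty .$$
*Moreover, $\Delta^*\to0$ only if $m/d^{2k-1}\to\infty$.*

**Remark:** Two weaker goals need only $m\gg d^k$. The first is mean-square approximation of all harmonics by $\hat V$; see (5) below. The second is uniform approximation of one harmonic chosen before $W$. Indeed, symmetrization, the contraction principle [14] and (H4) give
$$\mathbb E\|f_{V^0\psi}-F_\psi\|_\infty\le4\sqrt{(d+2)/m}\,\|\psi\|_2\le C\sqrt{d^k/m}\,\|F_\psi\|_\infty .$$
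The hard targets in Theorem 3.4 are built from $W$.

## 4 Numerical Values

We evaluate the leading terms of Theorem 3.3 for the third eigenspace. These are values of the asymptotic formulas, not simulation results.

| Eigenvectors | Leading term of $\Delta$ | Width for $\Delta=0.1$ |
|---|---|---|
| approximate ($V^0$) | $1.505\sqrt{d^3/m}$ | $226\,d^3$ |
| exact ($\hat V$) | $0.226\sqrt{d^3/m}$ | $5.1\,d^3$ |

The ratio of the two widths is $\lim2\tau_2=(\pi-3)/(2\pi)\approx2.3\%$. This is the share of the trace of $J$ that lies outside the three leading groups.

## 5 Conclusion and Discussion

The identification of Fisher eigenspaces with spherical harmonics holds for the exact eigenvectors, in every degree and uniformly in the input. For $k\ge2$, it has two scales. Once $m\gg d^k$, the eigenspace agrees with $\mathcal H_k$ in mean square. Agreement of every element in relative supremum norm requires $m\gg d^{2k-1}$.

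Theorem 3.4 also applies to training. Fix the training inputs and the tuning parameters, and use noiseless labels. Then minimum-norm least squares, ridge regression, and gradient descent on the squared loss from $v=0$ all produce output weights that are linear in the target. They obey the lower bound regardless of the amount of data.

## 6 Limitations

Our constants depend on $k$, so degrees that grow with $d$ are not covered. For $k=0,1$ we prove only the upper bounds of Theorem 3.1. For $k\ge4$ we determine the order of $w(\mathcal B)$ but not its leading constant. Theorem 3.4 does not cover nonlinear rules or trained hidden weights. Finally, the statements about $\hat V$ use the Gaussian input distribution, whereas $V^0$ and $\Delta^*$ do not depend on the input distribution.

## References

1. Y. Takeishi, M. Iida, J. Takeuchi. Approximate spectral decomposition of Fisher information matrix for simple ReLU networks. *Neural Networks*, 2023.
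2. K. L. K. Ho, Y. Takeishi, J. Takeuchi. Approximating simple ReLU networks based on spectral decomposition of Fisher information. arXiv:2505.17907.
3. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
4. A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.
5. J. Takeuchi, Y. Takeishi, N. Murata, K. Mimura, K. L. K. Ho, H. Nagaoka. Neural tangent kernels and Fisher information matrices for simple ReLU networks with random hidden weights. arXiv:2507.18555.
6. L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. *JMLR*, 2010.
7. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
8. S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.
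9. D. Kogan, S. Nandy, J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
10. H. Chen, J. Long, L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833.
11. A. Defant, D. Galicer, M. Mansilla, M. Mastyło, S. Muro. Minimal projections onto spaces of polynomials on real euclidean spheres. arXiv:2405.12123.
12. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
13. W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
14. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018. arXiv:1606.03557.
16. M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel J. Math.*, 2008. arXiv:0705.1952.
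17. Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
18. S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.
19. T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Relat. Fields*, 2020. arXiv:1905.13615.

# Appendix

## A Proof of Theorem 3.1

Assume $m\ge2(D+d)$, and put $\kappa=\varepsilon+d^{-1/8}$. Stack the vectors $Y_j$ with $j\in\mathcal K$, $j\le k$, into $Y(\theta)\in\mathbb R^D$. Then $\|Y(\theta)\|^2=D$.

Let $y_i=r_iY(\theta_i)$, let $\Phi$ be the matrix with rows $y_i^\top/\sqrt m$, and put $\Gamma=\Phi^\top\Phi$. Let $B$ be diagonal, with entry $b_j$ in the coordinates of degree $j$. Subscripts $<$ and $k$ denote the blocks of degree less than $k$ and equal to $k$. In particular, $V^0=\Phi_k$.

Define
$$g_k=s-\sum_{j\le k}b_jN_jQ_j,\qquad R_i(x)=\frac{r_ig_k(\theta_i\cdot x)}{\sqrt m},\qquad T=\int RR^\top d\nu .$$
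For $x\in S$, the expansion of $s$, together with homogeneity and orthogonality, gives
$$X(x)=\Phi BY(x)+R(x),\qquad\bar J:=J/d=\Phi B^2\Phi^\top+T,\qquad\|BY(x)\|\le1.\tag{1}$$
For $g\in\{s,g_k\}$, put
$$\xi^g(x)=\frac1m\sum_{i=1}^m\Big(r_i^2g(\theta_i\cdot x)Y(\theta_i)-\mathbb E\big[r_i^2g(\theta_i\cdot x)Y(\theta_i)\big]\Big).$$
By (H2),
$$\Phi^\top R(x)=\xi^{g_k}(x),\qquad f_{V^0\psi}(x)-F_\psi(x)=\langle\psi,\xi^s_k(x)\rangle.\tag{2}$$

The next two lemmas are proved in Appendices E and F.

**Lemma A.1.**

- (a) $\|\Gamma-I\|=O_P(\varepsilon)$.
- (b) $\|T\|\le b_{k^+}^2+O_P(m^{-1/2})$, and $\|T\|=O_P(m^{-1}+d^{-k-1/2})$.
- (c) $\|T\Phi\|=O_P(b_k^2\varepsilon\kappa)$.
- (d) $\sup_{x\in S}(\|X(x)\|+\|R(x)\|)=O_P(1)$.

**Lemma A.2.** *For $g\in\{s,g_k\}$, we have $\sup_{x\in S}\|\xi^g(x)\|=O_P(\varepsilon)$. If $k\ge2$, there is a deterministic map $x\mapsto x^*$ from $S$ to itself such that, for each deterministic seminorm $\mathsf p\le\|\cdot\|$,*
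$$\sup_{x\in S}\big|\mathsf p(\xi^g(x))-\operatorname{med}\mathsf p(\xi^g(x^*))\big|=O_P(\varepsilon\kappa).$$
*Here $\operatorname{med}$ denotes a median, and the constants do not depend on $\mathsf p$.*

We work on an event of probability at least $1-\delta$ on which the norm bounds in these lemmas hold for $k$, and also for $k^-$ if $k\ge1$. We take $m/(N+d)$ large, so that $\varepsilon$ is small. For $k=0$, all statements about lower degrees are omitted.

**Step 1: the eigenvalues.** We first show that $\|T\|\le(1-c)b_k^2$. For $d$ above some constant, the second bound in (b) gives $\|T\|/b_k^2\le C(\varepsilon^2+d^{-1/2})\le1/2$. For the finitely many remaining $d$, use the first bound and $b_{k^+}^2<b_k^2$.

The same argument in degree $k^-$ applies to $T^-=b_k^2\Phi_k\Phi_k^\top+T$. Together with (a), it gives
$$\|T^-\|\le\min\{(1-c)b_{k^-}^2,\ 3b_k^2\}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar J$. By (1), (a) and the min-max principle,
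$$\lambda_D\ge(1-C\varepsilon)b_k^2,\quad\lambda_{D+1}\le\|T\|,\quad\lambda_{D-N}\ge(1-C\varepsilon)b_{k^-}^2,\quad\lambda_{D-N+1}\le\|T^-\|.$$
Hence $\mathcal E_k$ is well defined.

**Step 2: the component outside the range of $\Phi$.** Let $\Pi=\Phi\Gamma^{-1}\Phi^\top$, and let $\beta$ be the norm of $I-\Pi$ restricted to $\mathcal E_k$. A unit vector $v\in\mathcal E_k$ equals $\bar Ju$ for some $u\in\mathcal E_k$ with $\|u\|\le1/\lambda_D$. Since $(I-\Pi)v=(I-\Pi)Tu$, we get
$$\beta\lambda_D\le\|T\Pi\|+\beta\|T\|.$$
Step 1 and (c) now give $\beta\le C\varepsilon\kappa$.

**Step 3: the lower degrees.** Let $\alpha$ be the norm of $\Phi_<^\top$ restricted to $\mathcal E_k$. For a unit vector $v\in\mathcal E_k$, the vector $v'=\bar Jv$ lies in $\mathcal E_k$ and has norm at most $\|T^-\|$. From $\Phi^\top v'=\Gamma B^2\Phi^\top v+\Phi^\top Tv$, together with (a) and (c), we obtain
$$\|B^2\Phi^\top v-\Phi^\top v'\|\le C\varepsilon b_k^2 .$$
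The lower block of this inequality gives
$$b_{k^-}^2\|\Phi_<^\top v\|\le\|B_<^2\Phi_<^\top v\|\le\alpha\|T^-\|+C\varepsilon b_k^2.\tag{3}$$
Taking the supremum over $v$ yields $\alpha\le C\varepsilon b_k^2/b_{k^-}^2\le C\varepsilon/d$.

**Step 4: the represented function.** Let $v\in\mathcal E_k$ be a unit vector and put $\psi=\Phi_k^\top v$. By (1), the degree-$k$ component of $f_v$ is $F_\psi$. Steps 2 and 3 and (a) give
$$\|\psi\|_2=1+O(\varepsilon),\qquad\Gamma^{-1}\Phi^\top v=(0,\psi)+O(\varepsilon),\qquad v=\Phi_k\psi+O(\varepsilon).$$
Thus $v\mapsto\Phi_k^\top v$ is a bijection from $\mathcal E_k$ to $\mathcal H_k$, and its inverse $\hat V$ satisfies part 1.

By (1) and (2),
$$f_v(x)-F_\psi(x)=(\Phi_<^\top v)^\top B_<Y_<(x)+(\Gamma^{-1}\Phi^\top v)^\top\xi^{g_k}(x)+v^\top(I-\Pi)R(x).$$
The first term is $O(\varepsilon/d)$ and the third is $O(\varepsilon\kappa)$. The second is $\langle\psi,\xi_k^{g_k}(x)\rangle+O(\varepsilon^2)$. Therefore, for all $\psi\in\mathcal H_k$,
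$$\sup_{x\in S}\big|f_{\hat V\psi}(x)-F_\psi(x)-\langle\psi,\xi_k^{g_k}(x)\rangle\big|\le C\varepsilon\kappa\|\psi\|_2.\tag{4}$$
Part 2 follows from (2), (4) and Lemma A.2.

The singular values of $\hat V$ are $1+O(\varepsilon)$. Its polar factor is therefore an isometry $U:\mathcal H_k\to\mathcal E_k$ with $\|U-\hat V\|\le C\varepsilon$. By (d), part 2 also holds for $U$. Take $\psi_a=U^{-1}v_a$. The sum in part 3 is then the squared norm of the functional $\psi\mapsto f_{U\psi}(x)-F_\psi(x)$, which proves part 3. ∎

We also record the mean-square bound used in Section 3. For a unit vector $v=\hat V\psi$, inequality (3) and Step 2 give
$$\|f_v-F_\psi\|_2^2=\|B_<\Phi_<^\top v\|^2+v^\top Tv\le C\varepsilon b_k^2\le C'\varepsilon\|F_\psi\|_2^2.\tag{5}$$

## B Proof of Theorem 3.2

Let $\mathcal W_2$ denote the quadratic Wasserstein distance. The following lemma is proved in Appendix G.

**Lemma B.1.** *Let $k\ge2$ and $g\in\{s,g_k\}$. Put $t=\int g(\theta\cdot x)^2d\nu(\theta)$, which equals $1/2$ or $\tau_k$, respectively. For every $x\in S$,*
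$$\mathcal W_2\big(\sqrt m\,\xi_k^g(x),\sqrt t\,G\big)\le C\sqrt N\,(\varepsilon^{1/3}+d^{-1/4}).$$

By scaling, assume $\rho=1$. Then $\mathsf p(z)=\sup_{\psi\in\mathcal A}|\langle\psi,z_k\rangle|$ is a seminorm bounded by $\|z\|$. By the Gaussian Poincaré inequality, $\sup_{\psi\in\mathcal A}|\langle\psi,G\rangle|$ has variance at most 1. Lemma B.1 therefore gives
$$\sup_{x\in S}\mathbb E\big(\sqrt m\,\mathsf p(\xi^g(x))-\sqrt t\,w(\mathcal A)\big)^2=o(N).$$
By Chebyshev's inequality, every median of $\mathsf p(\xi^g(x))$ equals $\sqrt{t/m}\,w(\mathcal A)+o(\varepsilon)$, uniformly in $x$. Since $\kappa\to0$, Lemma A.2 yields
$$\sup_{x\in S}\big|\mathsf p(\xi^g(x))-\sqrt{t/m}\,w(\mathcal A)\big|=o_P(\varepsilon).$$
Now apply (2) for $V^0$ and (4) for $\hat V$. ∎

## C Proof of Theorem 3.3

By (H4), the set $\mathcal B$ has $L^2$ radius $\rho\le C/\sqrt d$. Hence $w(\mathcal B)\le C\sqrt{N/d}$.

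Each value $G(x)$ has law $N(0,N_k)$, so the net in (H4) gives $\mathbb E\|G\|_\infty\le C\sqrt{dN}$. Testing with $G/\|G\|_\infty\in\mathcal B$ and using the Cauchy–Schwarz inequality, we get
$$w(\mathcal B)\ge\mathbb E\frac{\|G\|_2^2}{\|G\|_\infty}\ge\frac{(\mathbb E\|G\|_2)^2}{\mathbb E\|G\|_\infty}\ge c\sqrt{N/d}.$$
It follows that $\rho\varepsilon\le Cw(\mathcal B)/\sqrt m$. Theorem 3.2 with $\mathcal A=\mathcal B$ now gives the first assertion.

For $k=2$, write $\psi_M(x)=x^\top Mx$ with $M$ symmetric and traceless. Then
$$\|\psi_M\|_\infty=\|M\|,\qquad\|\psi_M\|_2^2=\frac{2\|M\|_F^2}{d(d+2)}.$$
Let $\mathbf G$ be a symmetric matrix whose entries on and above the diagonal are independent centred Gaussians, with variance 1 on the diagonal and $1/2$ off it. Then
$$w(\mathcal B)=\sqrt{\frac2{d(d+2)}}\ \mathbb E\max_{\|M\|\le1,\ \operatorname{tr}M=0}\operatorname{tr}(\mathbf GM).$$
The maximum is the sum of the largest $\lfloor d/2\rfloor$ eigenvalues of $\mathbf G$ minus the sum of the smallest $\lfloor d/2\rfloor$.

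By Wigner's theorem, the spectral distribution of $\mathbf G/\sqrt{d/2}$ tends to the semicircle law on $[-2,2]$, whose first absolute moment is $8/(3\pi)$. The bound $\mathbb E\|\mathbf G\|_F^2\le d^2$ gives the required uniform integrability. So the expected maximum is asymptotic to $\frac8{3\pi}d\sqrt{d/2}$, and $w(\mathcal B)\sim\frac8{3\pi}\sqrt d$. Substituting the limits of $b_2$ and $\tau_2$ from Section 2.2 completes the proof. ∎

## D Proof of Theorem 3.4

Constants here may depend on $k,q,\delta$. We use the noncommutative Rosenthal inequality [16, Theorem 2.1]. For independent centred random operators $M_i$ between Hilbert spaces and $2\le p<\infty$, it states that
$$\Big(\mathbb E\Big\|\sum_iM_i\Big\|_{(p)}^p\Big)^{1/p}\le C_p\Big[\Big\|\sum_i\mathbb EM_iM_i^*\Big\|_{(p/2)}^{1/2}+\Big\|\sum_i\mathbb EM_i^*M_i\Big\|_{(p/2)}^{1/2}+\Big(\sum_i\mathbb E\|M_i\|_{(p)}^p\Big)^{1/p}\Big].\tag{6}$$

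The proof applies a bounded filter that annihilates the targets and makes the neurons almost orthogonal. The filtered error is then tested on harmonics built from the hidden weights.

**Step 1: the filter.** Fix an even integer $n\ge2k+3q$. Let $\mathsf A_tf(x)$ be the mean of $f$ over $\{z\in S:z\cdot x=t\}$. This operator is a contraction on every $L^p(\nu)$. Put
$$\mathcal L=\sum_{l=0}^n(-1)^{n-l}\binom nl\mathsf A_{l/n}.$$
Then $\mathcal L$ has norm at most $2^n$ on $L^p(\nu)$ for $1\le p\le\infty$.

By (H2), $\mathcal L$ acts on $\mathcal H_j$ as a scalar $\mu_j$, which is an $n$-th finite difference of $Q_j$. Thus $\mu_j=0$ for $j<n$, and (H1) gives $|\mu_j|\le2^n$ and $\mu_n\ge n!/n^n$. The image of $x\mapsto s(\theta\cdot x)$ is $x\mapsto h(\theta\cdot x)$, where
$$h=\sum_{j\ge n}\mu_jb_jN_jQ_j,\qquad\int|h(\theta\cdot x)|^pd\nu(x)\le C_p .$$

**Step 2: two events that depend only on $W$.** Define $H_{ij}=\int h(\theta_i\cdot x)h(\theta_j\cdot x)\,d\nu(x)$. All diagonal entries equal a number $H_0\ge\mu_n^2b_n^2N_n\ge c$. For $i\ne j$,
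$$\mathbb EH_{ij}^2=\sum_{l\ge n}\mu_l^4b_l^4N_l\le Cb_n^2\le Cd^{-n}.$$
Hence, for large $d$, with probability at least $1-\delta/2$,
$$\|H-H_0I\|_F\le Cmd^{-n/2}\le H_0/2.\tag{7}$$

Let $\chi_z(\theta)=NQ_k(z\cdot\theta)$ be the reproducing kernel of $\mathcal H_k$. It satisfies $\|\chi_z\|_\infty=\chi_z(z)=N$. Our test harmonics are
$$\psi_x=\sum_{j=1}^mh(\theta_j\cdot x)\,\chi_{\theta_j},\qquad x\in S .$$
Fix $x$. The summands are independent, and they are centred because $h$ has no component of degree $k$. Put
$$\Omega=\sum_jh(\theta_j\cdot x)^2Y_k(\theta_j)Y_k(\theta_j)^\top .$$
For every $z\in S$, we have $\sum_jh(\theta_j\cdot x)^2\chi_{\theta_j}(z)^2\le N\|\Omega\|$. Symmetrization and the maximal inequality for Rademacher sums on the net of (H4) give
$$\mathbb E\|\psi_x\|_\infty\le C\sqrt{dN}\,\mathbb E\|\Omega\|^{1/2}.$$

By (H3) and Hölder's inequality, the matrices $\mathbb E[h^2Y_kY_k^\top]$ and $\mathbb E[h^4Y_kY_k^\top]$ have bounded norms. Apply (6) to $\Omega-\mathbb E\Omega$ with $p=8k$. Since $m\ge d^{k+1/2}$, we obtain
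$$\mathbb E\|\Omega\|\le C\big(m+N^{1/p}\sqrt{mN}+m^{1/p}N\big)\le Cm .$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
$$\int\|\psi_x\|_\infty\,d\nu(x)\le C\sqrt{dNm}.\tag{8}$$

The next two steps are deterministic and assume (7) and (8).

**Step 3: a lower bound for the trace.** Let $V$ be any linear map with $\Delta=\Delta(V)<1$. Put $\mathcal U\psi=f_{V\psi}/b_k$. There are $\phi_1,\dots,\phi_m\in\mathcal H_k$ such that
$$\mathcal U\psi(x)=\sum_i\langle\phi_i,\psi\rangle\,s(\theta_i\cdot x),\qquad\|\mathcal U\psi-\psi\|_\infty\le\Delta\|\psi\|_\infty .$$
Taking $\psi=\chi_x$ and evaluating at $x$ gives $\sum_i\phi_i(x)s(\theta_i\cdot x)\ge(1-\Delta)N$. Integrating in $x$ and using (H2), we obtain
$$\Big|\sum_i\phi_i(\theta_i)\Big|\ge\frac{(1-\Delta)N}{|b_k|}\ge c(1-\Delta)N^{3/2}.\tag{9}$$

**Step 4: an upper bound for the trace.** Since $\mathcal L\psi=0$ for $\psi\in\mathcal H_k$, we have for all $x\in S$
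$$\Big|\sum_i\langle\phi_i,\psi\rangle h(\theta_i\cdot x)\Big|=|\mathcal L(\mathcal U\psi-\psi)(x)|\le2^n\Delta\|\psi\|_\infty.\tag{10}$$
First take $\psi=\chi_{\theta_j}$, square, and integrate in $x$. As $H\succeq H_0I/2$, this gives $\sum_i\phi_i(\theta_j)^2\le C\Delta^2N^2$ for each $j$. By (7), the Cauchy–Schwarz inequality and the choice of $n$,
$$\Big|\sum_{i\ne j}\phi_i(\theta_j)H_{ij}\Big|\le C\Delta Nm^{3/2}d^{-n/2}\le C\Delta .$$
Next take $\psi=\psi_x$ in (10) and integrate in $x$. By (8),
$$\Big|\sum_{i,j}\phi_i(\theta_j)H_{ij}\Big|\le C\Delta\sqrt{dNm}.$$
The last two bounds give $H_0|\sum_i\phi_i(\theta_i)|\le C\Delta\sqrt{dNm}$. Comparing with (9), we find
$$1-\Delta\le C\Delta\frac{\sqrt{dm}}N\le C'\Delta\sqrt{m/d^{2k-1}},$$
which is the asserted inequality.

**Step 5: the limits.** The quantity $\Delta^*$ depends only on the span of the neurons, and it cannot increase when neurons are added. For lower bounds we may therefore replace $m$ by $\max(m,\lceil d^{k+1/2}\rceil)$. Since $k+1/2<2k-1$, this gives $\Delta^*\to1$ when $m/d^{2k-1}\to0$. It also rules out $\Delta^*\to0$ along any subsequence on which $m/d^{2k-1}$ is bounded. The remaining limit follows from Theorem 3.3. ∎

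## E Proof of Lemma A.1

**(a)** Tikhomirov [15, Corollary 2] proved the following. Let $y_1,\dots,y_m$ be i.i.d. centred isotropic vectors in $\mathbb R^D$, with $m\ge2D$ and $\sup_{\|a\|=1}\mathbb E|a^\top y_1|^6\le C_0$. Then, with probability at least $1-1/D$,
$$\Big\|\frac1m\sum_iy_iy_i^\top-I\Big\|\le C(C_0)\Big(\frac1m\max_i\|y_i\|^2+\sqrt{D/m}\Big).$$
Our vectors satisfy the moment condition by (H3). Multiplying them by independent signs centres them without changing $\Gamma$. Moreover, $\|y_i\|^2=Dr_i^2$, and chi-square tail bounds give
$$\max_ir_i^2=O_P(1+d^{-1}\log m)=O_P\big(\sqrt{m/D}\big).$$
This proves (a) at confidence $1-\delta$ when $D\ge2/\delta$. For smaller $D$, use $\mathbb E\|\Gamma-I\|_F^2\le CD^2/m$.

**(b)** Define $u_i\in L^2(\nu)$ by $u_i(x)=r_ig_k(\theta_i\cdot x)$. Then $\|T\|=\|m^{-1}\sum_iu_i\otimes u_i\|$. The operator $\Sigma=\mathbb E\,u_1\otimes u_1$ has norm $b_{k^+}^2$ and trace $\tau_k$. The empirical average has Hilbert–Schmidt variance at most $C/m$, which proves the first bound.

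Averaging over subsamples shows that $\mathbb E\|T\|$ is nonincreasing in $m$. For the second bound, it therefore suffices to prove $\mathbb E\|T\|\le C/m$ for all $m\le d^{k+1/2}$.

We have $T_{ij}=r_ir_jK(\theta_i\cdot\theta_j)/m$, where $K=\sum_{l>k}b_l^2N_lQ_l$. The sum over all $l$ is the arc-cosine kernel [17]
$$\frac1{2\pi}\Big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\Big),$$
whose Taylor coefficients are nonnegative and sum to $1/2$. Its Taylor remainder after degree $k$ is thus at most $|t|^{k+1}$ in absolute value. The function $K$ is this remainder minus its $L^2$ projection onto degrees at most $k$. By (H3), for $i\ne j$,
$$(\mathbb E|T_{ij}|^p)^{1/p}\le C_p\,d^{-(k+1)/2}/m.\tag{11}$$

Take $p=4k+2$ and put $L=(\mathbb E\|T\|^p)^{1/p}$, which is finite. The diagonal of $T$ has norm $\tau_k\max_ir_i^2/m$, so it contributes at most $C/m$ to $L$. The off-diagonal part is four times the average of the blocks $T_{I,I^c}$, padded with zeros, over all $I\subset\{1,\dots,m\}$.

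Fix $I$ and condition on $(Z_j)_{j\notin I}$. The rows $t_i$, $i\in I$, of the block are independent and centred. Their conditional covariances sum to at most $b_{k^+}^2T_{I^c,I^c}$. Unconditionally, (11) and Minkowski's inequality give $(\mathbb E\|t_i\|^p)^{2/p}\le Cd^{-k-1}/m$.

Apply (6) conditionally to $M_i=e_it_i^\top$, noting that its first term is bounded by its third. Taking $p$-th moments, we get
$$L\le\frac Cm+Cm^{1/p}d^{-(k+1)/2}\big(m^{-1/2}+L^{1/2}\big).$$
Since $m^{2/p}d^{-k-1}\le d^{-k-1/2}\le1/m$, this gives $L\le C/m+C\sqrt{L/m}$. Hence $L\le C'/m$.

**(c)** If $m\le d^{k+1/2}$, then (a) and (b) give $\|T\Phi\|=O_P(1/m)=O_P(b_k^2\varepsilon^2)$.

Otherwise, write $\Phi^\top T\Phi=MM^*$, where $M=\sum_iM_i$ and $M_i=y_i\otimes u_i/m$. The summands are centred by (H2), and
$$\sum_i\mathbb EM_iM_i^*\preceq\frac CmI_D,\qquad\sum_i\mathbb EM_i^*M_i\preceq\frac CmD\Sigma,\qquad\|M_i\|_{(p)}\le\frac{r_i^2\sqrt D}m .$$
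The operator $D\Sigma$ has norm at most $C$ and trace at most $D$. Since $m\ge D$, each term on the right of (6) is at most $C_pD^{1/p}/\sqrt m$. With $p=8k+2$, we get $\|M\|=O_P(d^{1/8}/\sqrt m)$. Therefore
$$\|T\Phi\|\le\|T\|^{1/2}\|M\|=O_P\big(d^{-k/2-1/8}m^{-1/2}\big)=O_P\big(b_k^2\varepsilon d^{-1/8}\big).$$

**(d)** We have $\|X(x)\|\le\|W\|$ on $S$, and $\mathbb E\|W\|\le1+\sqrt{d/m}$. By (1), $\|R(x)\|\le\|X(x)\|+\|\Phi\|$, and (a) bounds $\|\Phi\|$. ∎

## F Proof of Lemma A.2

Write $\xi=\xi^g$.

**The case $k\le1$.** With $Y_1(\theta)=\sqrt d\,\theta$, the vector $y$ is $r$ or $(r,Z)$. The variable $rg(\theta\cdot x)$ is one of
$$\sigma(Z\cdot x),\qquad\sigma(Z\cdot x)-b_0r,\qquad\tfrac12|Z\cdot x|-b_0r .$$
For unit $a$ and $x$, both $a^\top y$ and $rg(\theta\cdot x)$ have bounded sub-Gaussian norms, and they are $C$-Lipschitz in $a$ and $x$ for that norm. So the increments of their product have sub-exponential norm at most $C(\|a-a'\|+\|x-x'\|)$.

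The pair $(a,x)$ ranges over a bounded set in dimension at most $2d+1$. Bernstein's inequality and chaining for mixed tails [18, Theorem 3.5] give $\mathbb E\sup_x\|\xi(x)\|\le C(\sqrt{d/m}+d/m)$.

**The case $k\ge2$.** By (H1), $|g(t)|\le C(1+\sqrt d|t|)^k$, and $g$ is $Cd^{k/2}$-Lipschitz on $[-1,1]$. Also $\mathbb E\|\xi(x)\|^2\le CD/m$, so all the medians in the statement are at most $C\varepsilon$. It therefore suffices to prove the second assertion.

*Step 1: discretization.* Apply symmetrization and Dudley's entropy bound [14] to each of the $D$ coordinates. For $0<\eta\le2$, this gives
$$\mathbb E\sup_{\|x-x'\|\le\eta}\|\xi(x)-\xi(x')\|\le\frac{CDd^{k/2}}{\sqrt m}\int_0^\eta\sqrt{d\log(6/u)}\,du\le Cd^{(3k+1)/2}\sqrt{\eta/m}.$$
The choice $\eta=2$ proves the lemma for bounded $d$, so we may assume that $d$ is large.

Take $\eta=d^{-3k-1}$ and an $\eta$-net $\mathcal N$ with $\log|\mathcal N|\le Cd\log d$. Let $x^*$ be a point of $\mathcal N$ nearest to $x$. Then
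$$\sup_x\|\xi(x)-\xi(x^*)\|=O_P(m^{-1/2})=O_P(\varepsilon\kappa).$$

*Step 2: large summands.* Add independent copies $Z_{m+1},\dots,Z_{2m}$, and put $\zeta_i(x)=r_i^2g(\theta_i\cdot x)Y(\theta_i)/m$. We construct sets $I(x)\subset\{1,\dots,2m\}$ such that
$$\begin{aligned}L_1&:=\sup_x\max_{I'\subset I(x)}\Big\|\sum_{i\in I'}\zeta_i(x)\Big\|=O_P(\varepsilon^2),\\ L_2^2&:=\sup_x\Big\|\sum_{i\notin I(x)}\zeta_i(x)\zeta_i(x)^\top\Big\|=O_P(d^{1/4}/m).\end{aligned}\tag{12}$$

Suppose first that $m>d^{4k}$, and take $I(x)=\emptyset$. For unit $a$, the function $g(\theta\cdot x)^2(a^\top Y(\theta))^2$ is bounded by a sum of two squares of polynomials of degree at most $2k$. By (H3), these polynomials have bounded $L^2$ norms. Hence
$$mL_2^2\le C\Big\|\frac1m\sum_{i\le2m}r_i^4\tilde Y(\theta_i)\tilde Y(\theta_i)^\top\Big\|,$$
where $\tilde Y$ is an orthonormal basis of all polynomials of degree at most $2k$ on $S$. The mean of this matrix has bounded norm, and its Frobenius variance is at most $Cd^{4k}/m\le C$. This proves (12).

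Suppose now that $m\le d^{4k}$. Put
$$\Lambda=d^{1/(8k)},\qquad n_0=\lfloor d/\log d\rfloor,\qquad I(x)=\{i:\sqrt d\,|\theta_i\cdot x|>\Lambda\}.$$
The following events hold with probability tending to one as $d\to\infty$, uniformly in this range of $m$.

1. All $r_i$ lie in $[1/2,2]$, by chi-square tail bounds.
2. $|Y(\theta_i)^\top Y(\theta_j)|\le\Lambda\sqrt D$ for all $i\ne j$. Given $\theta_j$, this inner product is a polynomial with $L^2$ norm $\sqrt D$. Use (H3) with a large fixed $p$ and a union bound.
3. $\sum_{i\in I}(Z_i\cdot x)^2\le Cd$ for all $x\in S$ and all $|I|\le n_0$. A standard Gaussian $d\times n_0$ matrix has norm above $\sqrt d+\sqrt{n_0}+u$ with probability at most $e^{-u^2/2}$. There are at most $(2m)^{n_0}\le e^{Cd}$ index sets of size $n_0$.

On event 1, Lemma A.1(a) gives $L_2^2=O_P(\Lambda^{2k}/m)$, as required.

Since $n_0\Lambda^2/d\to\infty$, events 1 and 3 force $|I(x)|<n_0$. Applying them again gives
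$$\sum_{i\in I(x)}d(\theta_i\cdot x)^2\le Cd,\qquad|I(x)|\le Cd/\Lambda^2,\qquad\sum_{i\in I(x)}g(\theta_i\cdot x)^2\le Cd^k .$$
By event 2 and Gershgorin's theorem, the Gram matrix of $(Y(\theta_i))_{i\in I(x)}$ has norm at most $D+Cd\sqrt D/\Lambda\le C'D$. Here we used $k\ge2$. It follows that $L_1\le C\sqrt D\,d^{k/2}/m\le C'\varepsilon^2$, which proves (12).

*Step 3: concentration.* Condition on all $2m$ vectors. Use independent fair bits $\omega_i$ to assign one member of each pair $(Z_i,Z_{m+i})$ to a first sample and the other to a second sample. Let $\xi$ and $\xi'$ be the resulting processes. Unconditionally, they are independent copies of the original process.

Deleting the summands $\zeta_i(x)$ with $i\in I(x)$ changes $\mathsf p(\xi(x))$ by at most $L_1$. What remains is a convex function of $\omega\in[0,1]^m$ with Lipschitz constant at most $\sqrt2L_2$. The corresponding quantity for $\xi'$ is the same function evaluated at $1-\omega$, so it has the same conditional law.

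By Talagrand's convex concentration inequality [14], each of the two deviates from their common conditional median by more than $u$ with probability at most $4e^{-cu^2/L_2^2}$. A union bound over $\mathcal N$ and (12) give
$$\max_{x\in\mathcal N}|\mathsf p(\xi(x))-\mathsf p(\xi'(x))|=O_P\Big(\varepsilon^2+d^{1/8}\sqrt{\frac{d\log d}m}\Big)=O_P(\varepsilon\kappa),$$
because $\varepsilon\ge cd/\sqrt m$.

Finally, suppose that $\mathsf p(\xi(x))$ differs from its unconditional median by more than $u$ at some $x\in\mathcal N$. Given $\xi$, the variable $\mathsf p(\xi'(x))$ lies at that median or on its other side with probability at least $1/2$. Hence
$$\mathbb P\Big(\max_{\mathcal N}|\mathsf p(\xi)-\operatorname{med}\mathsf p(\xi)|>u\Big)\le2\,\mathbb P\Big(\max_{\mathcal N}|\mathsf p(\xi)-\mathsf p(\xi')|>u\Big).$$
Together with Step 1, this proves the lemma. ∎

## G Proof of Lemma B.1

Fix $x$, and abbreviate $g(\theta\cdot x)$ to $g$. Let $U=r^2gY_k(\theta)-\mu$, where $\mu$ is the mean of the first term. Then $\sqrt m\,\xi_k^g(x)$ is a normalized sum of $m$ independent copies of $U$. Bessel's inequality gives $\|\mu\|\le1$. Every fixed moment of $g$ is bounded uniformly in $d$, so (H3) gives $\mathbb E(a^\top U)^4\le C$ for unit $a$.

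**The covariance.** The covariance of $U$ is $\Xi=(1+2/d)A-\mu\mu^\top$, where $A=\int g^2Y_kY_k^\top d\nu$ has bounded norm. Put $u=g^2-t$, which has mean zero and bounded $L^2$ norm. By (H1),
$$\|A-tI\|_F^2=N\iint u(\theta)u(\theta')\,NQ_k(\theta\cdot\theta')^2\,d\nu(\theta)\,d\nu(\theta').$$
By (H2) and (H3), the eigenvalue of the kernel $NQ_k^2$ on $\mathcal H_j$, for $j\ge1$, has absolute value at most
$$\|NQ_k^2\|_2\,\|Q_j\|_2\le CN_j^{-1/2}\le Cd^{-1/2}.$$
Therefore $\|\Xi-tI\|_F\le C\sqrt N\,d^{-1/4}$. Since $t\ge c$,
$$\mathcal W_2(\Xi^{1/2}G,\sqrt t\,G)\le\|\Xi^{1/2}-\sqrt t\,I\|_F\le C\sqrt N\,d^{-1/4}.\tag{13}$$

**The normal approximation.** Bonis [19, Theorem 1] proved that i.i.d. centred isotropic vectors $U_i'\in\mathbb R^N$ with finite fourth moments satisfy
$$\mathcal W_2\Big(m^{-1/2}\sum_{i\le m}U_i',\,G\Big)\le14\,N^{1/4}m^{-1/2}\,\big\|\mathbb E[U_1'U_1'^\top\|U_1'\|^2]\big\|_F^{1/2}.$$
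For $0<\eta\le1$, apply this to $U'=(\Xi+\eta^2I)^{-1/2}(U+\eta G')$, where $G'$ is an independent standard Gaussian vector. Its one-dimensional marginals have fourth moments at most $C\eta^{-4}$. By the Cauchy–Schwarz inequality, the matrix on the right has operator norm at most $CN\eta^{-4}$. The bound is therefore at most $CN\eta^{-2}/\sqrt m$.

Multiply back by $(\Xi+\eta^2I)^{1/2}$, which has bounded norm. Removing the added noise from the sum and from its Gaussian approximation costs at most $2\eta\sqrt N$. Hence
$$\mathcal W_2\big(\sqrt m\,\xi_k^g(x),\,\Xi^{1/2}G\big)\le C\sqrt N\,(\eta+\varepsilon\eta^{-2}).$$
Take $\eta=\varepsilon^{1/3}$ and combine this with (13). ∎
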